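\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\PR}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Asymptotics for sparse exponential random graph models\\ with parameters of mixed sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exponential random graph models built from the edge density and arbitrary further subgraph densities, with parameter vector $\alpha_n\beta$, where $\alpha_n\to\infty$. We identify an open convex cone of directions $\beta$ in which the graph is sparse. For these directions, and at every rate of divergence, we find the asymptotic probability of any fixed set of edges, the partition function up to a factor $1+o(1)$, and the asymptotic total variation distance to the nearest Erd\H{o}s--R\'enyi graph. Outside the closure of the cone the graph is dense. Fixed directions on its boundary are not classified. This extends theorems of Yin and Zhu, which require negative parameters and restricted rates. For the directed star model with negative edge parameter, we determine exactly the directions in which the corresponding edge asymptotics hold at every rate.
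\end{abstract}

\noindent\emph{AMS subject classifications.} Primary 05C80; secondary 60C05, 82B20.

\noindent\emph{Keywords.} Sparse random graphs, exponential random graphs, partition function, total variation distance.

\section{Introduction}
\label{intro}

An exponential random graph is a Gibbs measure on the simple graphs with vertex set $[n]=\{1,\ldots,n\}$, whose energy is a linear combination of graph statistics. Fix finite simple graphs $H_1,\ldots,H_k$, with $H_1$ a single edge, and let $t(H_p,G)$ be the homomorphism density of $H_p$ in $G$. The model is
\begin{equation}\label{model}
\PR^{(n)}(G)=Z_n^{-1}\exp\Big[n^2\sum_{p=1}^k\beta_p^{(n)}t(H_p,G)\Big],
\end{equation}
where the partition function $Z_n$ makes the total mass one. Fixed parameters produce dense graphs. To model networks with vanishing edge density, Yin and Zhu \cite{YZ} took
\begin{equation}\label{scaling}
\beta_p^{(n)}=\alpha_n\beta_p,\qquad \alpha_n\to\infty,
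\end{equation}
and asked how quickly the graph becomes sparse. They proved that a given edge has probability asymptotic to $e^{2\alpha_n\beta_1}$, and a given two-star to $e^{4\alpha_n\beta_1}$, when all the $\beta_p$ are negative, $\alpha_n=o(n)$, and $n^2e^{2\alpha_n\beta_1}\to0$. Under these hypotheses the graph is empty with probability tending to one. They also deduced from the nonlinear large deviation bounds of Chatterjee and Dembo \cite{CDe} that $\log Z_n\sim\frac12n^2e^{2\alpha_n\beta_1}$ in the edge-star model with negative parameters, when $e^{2\alpha_n\beta_1}$ exceeds $n^{-1/5}$ by suitable logarithmic factors.

The dense model has been studied in much greater detail. See Bhamidi, Bresler and Sly \cite{BBS} and Chatterjee and Diaconis \cite{CD} for its first-order behavior, and Reinert and Ross \cite{RR}, Ding and Fang \cite{DF}, Winstein \cite{W}, and Liu, Liu and Lu \cite{LLL1} for finer estimates. The finer estimates assume that the interaction parameters are nonnegative, nearly so, or small. Bresler and Nagaraj \cite{BN} and Mukherjee and Xu \cite{MX} studied when the dense two-star model can be distinguished from an Erd\H{o}s--R\'enyi graph. Limits of two-parameter models along rays in parameter space were examined by Yin, Rinaldo and Fadnavis \cite{YRF} and Yin \cite{Y}.

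For sparse models, Eldan and Gross \cite{EG} and Cook and Dembo \cite{CoD} proved mean-field approximations and structure theorems. Strong subgraph penalties are closely related to lower tail problems, for which see Jenssen et al.\ \cite{JPPS} and Kwan and Pham \cite{KP}. The closest recent work is that of Liu, Liu and Lu \cite{LLL2}, which follows Jonasson \cite{J}. It treats a two-star penalty and a triangle reward, with edge parameter of order $-\log n$. They locate the threshold for sparsity in that model and, in various regimes, find the leading term of $\log Z_n$ and limit laws for subgraph counts. They also allow interactions much stronger than those in \eqref{scaling}, which are not considered here.

The present paper treats the scaling \eqref{scaling} for arbitrary subgraphs, arbitrary signs of $\beta_2,\ldots,\beta_k$, and arbitrary $\alpha_n\to\infty$. Define
\begin{equation}\label{cone}
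\Lambda(\beta)=\sup_G\frac{\sum_{p=2}^k\beta_pt(H_p,G)}{t(H_1,G)},
\qquad
\cS=\{\beta\in\mathbb R^k:\beta_1+\Lambda(\beta)<0\},
\end{equation}
where the supremum is over all finite graphs with at least one edge. We show that for $\beta\in\cS$ the probability of containing a fixed edge set is asymptotic to the unnormalized weight of that edge set alone. In particular, all the conclusions of Yin and Zhu quoted above hold whenever $\beta\in\cS$ and $1\ll\alpha_n\ll n$. If $\beta_1+\Lambda(\beta)>0$ the graph is dense, so only one value of $\beta_1$ is left undecided for each choice of the other parameters. For $\beta\in\cS$ we also compute $Z_n$ itself up to a factor $1+o(1)$, and determine when the whole graph is close in law to an Erd\H{o}s--R\'enyi graph.

With mixed signs the model is not monotone, and the conditional probability of an edge may be close to one in some configurations. We first show that such configurations are exponentially rare, by deleting all edges at a vertex of large degree. The expansion of $Z_n$ then comes from a system of equations for centered edge moments, which we close in a supremum norm. This follows the spirit of the Kirkwood--Salsburg equations, and \eqref{cone} is analogous to the stability condition for classical gases; see Ruelle \cite{R}. We use the Hoeffding decomposition of the energy about the mean-field density, whose two-star and triangle terms were identified for dense models by Ding and Fang \cite{DF}. Comparing single-edge conditional probabilities with a mean-field fixed point is a standard device \cite{BBS,RR,W}, and a Gaussian correction to the mean-field free energy appears in Park and Newman's analysis of the two-star model \cite{PN}.

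Section \ref{undirected} concerns undirected graphs. It gives the joint edge probabilities (Theorem \ref{edges}), the sharpness of the condition $\beta\in\cS$ (Theorem \ref{sharp}), the partition function (Theorems \ref{leading} and \ref{exact}), and the distance to Erd\H{o}s--R\'enyi graphs (Theorem \ref{tv}). Section \ref{directed} concerns directed graphs with outward stars (Theorems \ref{dir} and \ref{dirsharp}).

\section{Undirected Graphs}
\label{undirected}

Let $H_p$ have $v_p$ vertices and $e_p$ edges, so that $t(H_p,G)=n^{-v_p}|\mathrm{hom}(H_p,G)|$ for a graph $G$ on $[n]$. Isolated vertices of $H_p$ do not affect this density. Without loss of generality, then, $H_2,\ldots,H_k$ have no isolated vertices and at least two edges each.

We identify a graph on $[n]$ with its edge set. For an edge set $A$ we write $|A|$ for its size, $v(A)$ for the number of vertices it covers, and $\Delta(A)$ for its maximum degree. The indicator that the edge $f$ belongs to the random graph $G$ is $X_f$. Write $\alpha=\alpha_n$, $\PR=\PR^{(n)}$, $N=\binom n2$, and
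\[
U(G)=n^2\sum_{p=1}^k\beta_pt(H_p,G),\qquad W(G)=e^{\alpha U(G)},
\]
so that $\PR(G)=W(G)/Z_n$. The empty graph has weight one, and hence $Z_n\ge1$. Set
\[
\lambda=e^{2\alpha\beta_1},\qquad
w=W(\{f\})=\lambda\exp\Big[\alpha\sum_{p=2}^k\beta_p|\mathrm{hom}(H_p,H_1)|\,n^{2-v_p}\Big].
\]

Since $0\le t(H_p,G)\le t(H_1,G)$, the function $\Lambda$ is finite. It is convex and positively homogeneous, so $\cS$ is an open convex cone. A single edge with many isolated vertices shows that $\Lambda\ge0$.

\begin{remark}\label{examples}
If $\beta_2,\ldots,\beta_k\le0$, then $\Lambda=0$, so $\cS$ contains every direction considered in \cite{YZ}. If $\beta_2,\ldots,\beta_k\ge0$, large complete graphs give $\Lambda=\beta_2+\cdots+\beta_k$. If $k=3$, $H_2$ is a two-star and $H_3$ is a triangle, then
\[
\Lambda=\max\{0,\ \beta_2/2,\ \beta_2+\beta_3\}.
\]
Indeed, the ratios $y_p=t(H_p,G)/t(H_1,G)$ satisfy $0\le y_3\le y_2$. They also satisfy Goodman's inequality $2y_2\le1+y_3$, because the degrees of two vertices sum to at most $n$ plus their codegree. Thus $(y_2,y_3)$ lies in the triangle with corners $(0,0)$, $(\frac12,0)$ and $(1,1)$. These corners are approached by single edges, complete bipartite graphs and complete graphs. For $\beta_2\le0\le\beta_3$ the resulting threshold agrees with \cite[Proposition 2.1]{LLL2}.
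\end{remark}

Unless stated otherwise, $\beta$ ranges over a fixed compact set $\cK\subset\cS$. Positive constants $c,C$ and implied constants depend only on $\cK$, on $H_1,\ldots,H_k$, and on any auxiliary numbers declared fixed. The phrase ``for large $n$ and $\alpha$'' means that both exceed such a constant. \emph{It imposes no relation between $n$ and $\alpha$.} With $\delta=-\max_{\cK}(\beta_1+\Lambda)>0$, we have
\begin{equation}\label{stable}
\beta_1\le-\delta,\qquad -C|G|\le U(G)\le-2\delta|G|\quad\text{for every }G.
\end{equation}

Two lemmas prepare for the main theorem. The first bounds the interaction between edge sets.

\begin{lemma}\label{interaction}
For disjoint edge sets $A$ and $B$,
\begin{equation}\label{pair}
|U(A\cup B)-U(A)-U(B)|\le C_0\sum_{f\in A}\sum_{f'\in B}n^{2-v(\{f,f'\})},
\end{equation}
where $C_0$ is a constant. Moreover, for $f\notin G$,
\begin{equation}\label{increment}
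U(G\cup\{f\})-U(G)=U(\{f\})+O(\Delta(G)/n),\qquad U(\{f\})=2\beta_1+O(1/n).
\end{equation}
\end{lemma}

\begin{proof}
The number $|\mathrm{hom}(H_p,A\cup B)|-|\mathrm{hom}(H_p,A)|-|\mathrm{hom}(H_p,B)|$ counts the homomorphisms whose image contains some $f\in A$ and some $f'\in B$. For given $f,f'$, at most $Cn^{v_p-v(\{f,f'\})}$ maps $V(H_p)\to[n]$ cover all their endpoints. Multiplying by $|\beta_p|n^{2-v_p}$ and summing gives \eqref{pair}. For $A=\{f\}$ and $B=G$, the double sum is at most $2\Delta(G)/n+|G|/n^2\le3\Delta(G)/n$. The last assertion holds because $v_p\ge3$ for $p\ge2$.
\end{proof}

The second lemma excludes vertices of large degree.

\begin{lemma}\label{degrees}
Fix $\theta\in(0,1)$ and $\kappa>0$. There is a constant $\epsilon>0$ such that, for large $n$ and $\alpha$, the event $\Omega=\{\Delta(G)\le\epsilon n\}$ satisfies
\begin{align}
\PR(\{A\subseteq G\}\cap\Omega)&\le\lambda^{\theta|A|}\quad\text{for every edge set }A,\label{domination}\\
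\PR(\Omega^c)&\le e^{-c\alpha n}.\label{nohub}
\end{align}
Furthermore,
\begin{equation}\label{smalldegree}
\PR(\Delta(G)\ge\kappa n/\alpha)\le e^{-cn}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\epsilon$ so small that, for large $n$, the increment in \eqref{increment} is at most $2\theta\beta_1$ on $\Omega$. The event $\Omega$ is preserved by deleting edges. Hence $W(G)\le\lambda^{\theta|A|}W(G\setminus A)$ whenever $A\subseteq G\in\Omega$. The map $G\mapsto G\setminus A$ is injective on these graphs, so summation gives \eqref{domination}.

Put $\eta=\delta\epsilon/(3C_0)$. By \eqref{stable} and $Z_n\ge1$, for large $\alpha$,
\[
\PR(|G|>\eta n^2)\le2^Ne^{-2\delta\eta\alpha n^2}\le e^{-\delta\eta\alpha n^2}.
\]
Now suppose that $|G|\le\eta n^2$ and that the set $S$ of edges of $G$ at a vertex $i$ has $|S|>\epsilon n$. Each edge of $G\setminus S$ meets at most two edges of $S$. Applying \eqref{pair}, and then \eqref{stable} to the star $S$, we get
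\[
U(G)-U(G\setminus S)\le U(S)+3C_0|G|/n\le-\delta\epsilon n.
\]
For fixed $i$, the map $G\mapsto G\setminus S$ is at most $2^n$-to-one. Therefore
\[
\PR(\Omega^c)\le e^{-\delta\eta\alpha n^2}+n2^ne^{-\delta\epsilon\alpha n},
\]
which proves \eqref{nohub}.

Finally, let $r=\lceil\kappa n/\alpha\rceil$. By \eqref{domination} and $\lambda\le e^{-2\delta\alpha}$,
\[
\PR(\{\Delta(G)\ge r\}\cap\Omega)\le n\binom nr\lambda^{\theta r}
\le n\big(e\alpha\lambda^\theta/\kappa\big)^r\le ne^{-\theta\delta\alpha r}\le ne^{-\theta\delta\kappa n}.
\]
Together with \eqref{nohub}, this gives \eqref{smalldegree}.
\end{proof}

\begin{theorem}\label{edges}
Let $\cK\subset\cS$ be compact and fix $\theta\in(0,1)$. There is $c_0>0$ such that, for large $n$ and $\alpha$, every $\beta\in\cK$, and every edge set $F$ with $1\le|F|\le\min\{c_0n,\lambda^{-\theta}\}$,
\begin{equation}\label{main}
\left|\frac{\PR^{(n)}(F\subseteq G)}{W(F)}-1\right|\le3|F|\lambda^\theta.
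\end{equation}
In particular, if $\beta\in\cS$ and $\alpha_n\to\infty$, then $\PR^{(n)}(F\subseteq G)\sim W(F)$ for each fixed $F$. If also $\alpha_n/n\to0$, then
\begin{equation}\label{YZlaw}
\lim_{n\to\infty}\frac{\PR^{(n)}(F\subseteq G)}{e^{2\alpha_n\beta_1|F|}}=1.
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma \ref{degrees} with $(1+\theta)/2$ in place of $\theta$. Write $\mu=\lambda^{(1+\theta)/2}$ and $x=|F|\lambda^\theta\le1$. For $f\notin F$ let
\[
y_f=C_0\alpha\sum_{f'\in F}n^{2-v(\{f,f'\})},\qquad\text{and put}\qquad T=\sum_{f\notin F}y_fX_f.
\]
Then $\sum_fy_f\le3C_0\alpha|F|$ and $\max_fy_f\le C_0c_0\alpha$. Since $\mu\le\lambda^\theta e^{-(1-\theta)\delta\alpha}$, a sufficiently small $c_0$ gives
\begin{equation}\label{small}
\mu\sum_{f\notin F}y_f\le\mu\sum_{f\notin F}(e^{y_f}-1)\le3C_0\alpha|F|\mu e^{C_0c_0\alpha}\le x.
\end{equation}
By \eqref{stable}, $e^{-Cc_0\alpha n}\le W(F)\le1$. After decreasing $c_0$, \eqref{nohub} therefore gives
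\begin{equation}\label{negligible}
\PR(\Omega^c)\le\PR(\Omega^c)/W(F)\le\lambda\le x.
\end{equation}

If $G$ is disjoint from $F$, Lemma \ref{interaction} shows that
\[
e^{-T(G)}\le\frac{W(G\cup F)}{W(F)W(G)}\le e^{T(G)}.
\]
Summing the lower bound over such $G$ and using \eqref{domination}, \eqref{small} and \eqref{negligible}, we obtain
\[
\frac{\PR(F\subseteq G)}{W(F)}\ge\E\big[\one_\Omega\one_{\{G\cap F=\emptyset\}}e^{-T}\big]
\ge\E\big[\one_\Omega(1-|G\cap F|-T)\big]\ge1-3x.
\]
For the upper bound, note that $G\cup F\in\Omega$ implies $G\in\Omega$. Thus
\begin{align*}
\frac{\PR(\{F\subseteq G\}\cap\Omega)}{W(F)}
&\le\E\Big[\one_\Omega\prod_{f\notin F}\big(1+(e^{y_f}-1)X_f\big)\Big]\\
&\le\prod_{f\notin F}\big(1+\mu(e^{y_f}-1)\big)\le e^x\le1+2x,
\end{align*}
where we expanded the product and applied \eqref{domination} to each term. Adding \eqref{negligible} proves \eqref{main}. For fixed $F$, \eqref{increment} gives $U(F)=2\beta_1|F|+O(1/n)$, and \eqref{YZlaw} follows.
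\end{proof}

Taking $F$ to be an edge or a two-star recovers Theorems 2.1 and 2.2 of \cite{YZ}. The condition $\alpha_n=o(n)$ serves only to simplify $W(F)$. It cannot in general be removed from \eqref{YZlaw}, since $w=\lambda e^{2\alpha\beta_2/n}$ in the edge-two-star model. The next theorem shows that $\cS$ is the largest open set on which this sparse behavior occurs.

\begin{theorem}\label{sharp}
Let $\beta\in\mathbb R^k$ and $\alpha_n\to\infty$.

(i) If $\beta_1+\Lambda(\beta)>0$, there are $\eta,c>0$ such that, under \eqref{scaling} and for large $n$,
\[
\PR^{(n)}(t(H_1,G)\le\eta)\le e^{-c\alpha_nn^2}.
\]

(ii) Suppose $\beta_1<0$. Then $\beta\in\cS$ if and only if $\PR^{(n)}(X_{12}=1)\sim w$ for every parameter sequence in \eqref{model} with $\beta^{(n)}/\alpha_n\to\beta$. Here $w$ is the one-edge weight for the parameters $\beta^{(n)}$.
\end{theorem}

\begin{proof}
In (i) there is a finite graph $G_0$ with $\zeta=\sum_p\beta_pt(H_p,G_0)>0$. A balanced blow-up of $G_0$ on $n$ vertices has $U\ge\zeta n^2/2$ for large $n$. Every graph with $t(H_1,G)\le\eta:=\zeta/(4\sum_p|\beta_p|)$ has $U\le\zeta n^2/4$. These graphs therefore have total probability at most $2^Ne^{-\zeta\alpha_nn^2/4}$.

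In (ii), if $\beta\in\cS$ we apply Theorem \ref{edges} to a compact neighborhood of $\beta$. Suppose that $\beta\notin\cS$. For each integer $j\ge1$, part (i) applies to the direction $\beta+(1/j,0,\ldots,0)$. The edge probability in this direction is at least $1/\alpha_n$ for all large $n$. The same bound holds when $j=j(n)\to\infty$ slowly enough. Along this sequence $w\le e^{\alpha_n\beta_1}=o(1/\alpha_n)$ eventually.
\end{proof}

\begin{remark}
We do not classify the fixed directions with $\beta_1+\Lambda(\beta)=0$, but Theorem \ref{edges} can fail there. Let $H_2,H_3$ be the two-star and three-star and let $\beta=(-1,4,-4)$. If $nx_i$ is the degree of $i$, then $U=-n\sum_ix_i(1-2x_i)^2\le0$, and $\Lambda=1$. Jensen's inequality under the uniform measure gives $\log Z_n\ge N\log2-O(\alpha n)$. For $\alpha=o(n)$, the model is thus bounded by $e^{o(n^2)}$ times the uniform measure, and its edge density tends to $1/2$.
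\end{remark}

We turn to the partition function. Since Theorem \ref{edges} is uniform in $\alpha$, it can be integrated in the edge parameter. This extends the estimate of $\log Z_n$ in \cite[Theorem 2.3]{YZ} to all subgraphs, all directions in $\cS$, and all rates.

\begin{theorem}\label{leading}
Fix $\theta\in(0,1)$. For large $n$ and $\alpha$, uniformly for $\beta$ in a compact subset of $\cS$,
\[
\log Z_n=\binom n2w\,\big(1+O(\lambda^\theta)\big).
\]
In particular, $\log Z_n\sim\frac12n^2e^{2\alpha_n\beta_1}$ if $\beta\in\cS$, $\alpha_n\to\infty$ and $\alpha_n/n\to0$.
\end{theorem}

\begin{proof}
For $z\ge0$ let $Z(z)=\sum_GW(G)e^{-z|G|}$. This is the partition function with scale $\alpha'=\alpha+z/(2|\beta_1|)$ and direction $(\beta_1,r\beta_2,\ldots,r\beta_k)$, where $r=\alpha/\alpha'$. Because $\Lambda\ge0$, these directions, for $\beta\in\cK$ and $r\in[0,1]$, form a compact subset of $\cS$. The quantities $w$ and $\lambda$ are both multiplied by $e^{-z}$. Theorem \ref{edges} gives, uniformly in $z$,
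\[
-\frac{d}{dz}\log Z(z)=Nwe^{-z}\big(1+O(\lambda^\theta)\big).
\]
Integrate over $[0,\infty)$ and use $Z(z)\to1$.
\end{proof}

To find $Z_n$ itself we need a more accurate reference density. Let $\Q_x$ be the law of the Erd\H{o}s--R\'enyi graph $G(n,x)$, with expectation $\E_x$. Define
\begin{equation}\label{u}
u(x)=\frac1N\E_xU=\frac1N\sum_{p=1}^k\beta_pn^{2-v_p}\sum_\phi x^{|\phi(H_p)|}.
\end{equation}
Here $\phi$ runs over the homomorphisms of $H_p$ into the complete graph on $[n]$, and $\phi(H_p)$ is the image edge set. The polynomial $u$ depends on $n$, but its degree and coefficients are bounded. With $I(x)=x\log x+(1-x)\log(1-x)$, put
\begin{equation}\label{L}
L_n=N\max_{0\le x\le1}\{\alpha u(x)-I(x)\}.
\end{equation}

\begin{lemma}\label{meanfield}
For large $n$ and $\alpha$, the maximum in \eqref{L} is attained at a unique point $\rho$. It satisfies $0<\rho\le e^{1-2\delta\alpha}$ and
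\begin{equation}\label{fixed}
h:=\log\frac\rho{1-\rho}=\alpha u'(\rho),\qquad \rho=w\big(1+O(\alpha\rho)\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{stable}, $\alpha u(x)-I(x)\le x(1-2\delta\alpha-\log x)$, which is negative for $x>x_0=e^{1-2\delta\alpha}$. On $(0,x_0]$, the second derivative of $\alpha u-I$ is at most $C\alpha-1/x<0$. At zero the function vanishes and has right derivative $+\infty$. There is consequently a unique maximizer, which lies in $(0,x_0]$ and is a stationary point. The last estimate follows from $u'(\rho)=u'(0)+O(\rho)$ and $u'(0)=U(\{f\})$.
\end{proof}

In particular, $e^{-C\alpha}\le\rho\le e^{-c\alpha}$, so $\alpha^j\rho\to0$ for every fixed $j$. Let $\pi_p$ be the number of unordered pairs of adjacent edges in $H_p$, and $\tau_p$ the number of its triangles. Set
\begin{equation}\label{ab}
q=\rho(1-\rho),\qquad
a=2\alpha q\sum_{p=2}^k\beta_p\pi_p\rho^{e_p-2},\qquad
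b=6\alpha q^{3/2}\sum_{p=2}^k\beta_p\tau_p\rho^{e_p-3}.
\end{equation}
Since $\tau_p>0$ implies $e_p\ge3$, we have $a=O(\alpha\rho)$ and $b=O(\alpha\rho^{3/2})$.

Write $\xi_f=X_f-\rho$ and $\xi_A=\prod_{f\in A}\xi_f$. Substituting $X_f=\rho+\xi_f$ gives the Hoeffding decomposition (compare \cite{DF})
\[
\alpha U=\sum_Ac_A\xi_A,\qquad
c_A=\alpha\sum_{p=1}^k\beta_pn^{2-v_p}\sum_{\phi:\,A\subseteq\phi(H_p)}\rho^{|\phi(H_p)|-|A|}.
\]
The coefficient $c_A$ vanishes if $v(A)>v_*:=\max_pv_p$. Denoting a two-star by $\wedge$ and a triangle by $\triangle$, we have
\begin{equation}\label{coeff}
|c_A|\le C\alpha n^{2-v(A)},\qquad
c_\wedge=\frac a{qn}+O\Big(\frac\alpha{n^2}\Big),\qquad
c_\triangle=\frac b{q^{3/2}n}+O\Big(\frac\alpha{n^2}\Big).
\end{equation}
Indeed, $O(n^{v_p-v(A)})$ maps cover the vertices of $A$. The injective maps whose image contains a given two-star number $2\pi_pn^{v_p-3}+O(n^{v_p-4})$, and for a triangle $2\pi_p$ is replaced by $6\tau_p$. Only $O(n^{v_p-4})$ noninjective maps cover three given vertices.

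Since $\E_x\xi_A=(x-\rho)^{|A|}$, symmetry gives $c_\emptyset=N\alpha u(\rho)$ and $c_{\{f\}}=\alpha u'(\rho)=h$. Let
\[
R=\sum_{|A|\ge2}c_A\xi_A,\qquad\psi(s)=\log\E_\rho e^{sR},\qquad
\PR_s(G)=e^{sR(G)-\psi(s)}\Q_\rho(G).
\]
Then $W(G)=e^{L_n+R(G)}\Q_\rho(G)$, so that
\begin{equation}\label{Zpsi}
\PR_1=\PR,\qquad \log Z_n=L_n+\psi(1).
\end{equation}
Write $\langle\cdot\rangle$ for expectation under $\PR_s$, and put
\[
m(A)=\langle\xi_A\rangle,\qquad M_1=\max_{A\ne\emptyset}|m(A)|,\qquad M_2=\max_{v(A)\ge4}|m(A)|.
\]
These maxima run over edge sets of all sizes, which is what allows the moment equations to close.

\begin{lemma}\label{moments}
For large $n$ and $\alpha$ with $\alpha\le\sqrt n$, uniformly in $s\in[0,1]$,
\begin{gather}
M_1\le C\alpha^2\rho/n,\qquad M_2\le C\alpha^4\rho/n^2,\label{M}\\
m(\wedge)=\frac{sqa}{n(1-sa)}+O\Big(\frac{\alpha^4\rho}{n^2}\Big),\qquad
m(\triangle)=\frac{sq^{3/2}b}{n}+O\Big(\frac{\alpha^4\rho}{n^2}\Big).\label{three}
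\end{gather}
\end{lemma}

\begin{proof}
\emph{The moment equations.} The measure $\PR_s$ has weights proportional to $\exp[s\alpha U(G)+(1-s)h|G|]$. It is thus our model with scale $\alpha$ and direction
\[
s\beta+(1-s)\big(h/(2\alpha),0,\ldots,0\big).
\]
We have $h/(2\alpha)=\beta_1+O(\rho+1/n)\in[-C,-\delta/2]$. By convexity these directions lie in a fixed compact subset of $\cS$, so Lemma \ref{degrees} applies to $\PR_s$ uniformly in $s$.

Fix an edge $f$ and let $\ell(y)=e^y/(1+e^y)$. Given all other edges, $f$ is present under $\PR_s$ with probability $\ell(h+D)$, where
\begin{equation}\label{D}
D=s\sum_{B\ne\emptyset,\ f\notin B}c_{B\cup\{f\}}\xi_B
=s\big[\alpha U(G\cup\{f\})-\alpha U(G\setminus\{f\})-h\big].
\end{equation}
By \eqref{increment} and \eqref{fixed}, $|D|\le C\alpha(\rho+\Delta(G)/n)$. Hence \eqref{smalldegree}, with a small fixed $\kappa$, gives
\[
\PR_s(D>1)\le e^{-cn}\le\rho/n^2.
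\]
The last step uses $\rho\ge e^{-C\sqrt n}$.

The first four derivatives of $\ell$ at $y$ are $O(e^y)$. For $J\in\{2,4\}$ and all real $y$, it follows that
\[
\Big|\ell(h+y)-\rho-\sum_{j=1}^{J-1}\frac{\ell^{(j)}(h)}{j!}y^j\Big|\le C\rho y^J+\one_{\{y>1\}}.
\]
For $y\le1$ this is Taylor's theorem, and for $y>1$ it follows by bounding the terms separately. Let $F$ be any edge set not containing $f$. Conditioning on the edges other than $f$ and using $|\xi_F|\le1$, we get
\begin{equation}\label{hierarchy}
m(F\cup\{f\})=\sum_{j=1}^{J-1}\frac{\ell^{(j)}(h)}{j!}\langle D^j\xi_F\rangle
+O\big(\rho\langle D^J\rangle+\rho n^{-2}\big).
\end{equation}
Here $\ell'(h)=q$ and $\ell^{(j)}(h)=O(\rho)$.

\medskip
\emph{A counting estimate.} Call a vertex \emph{outer} if it is not an endpoint of $f$, and let $r$ be the number of outer vertices covered by $F$. We claim that, for $1\le j\le4$ and uniformly in $F$,
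\begin{align}
|\langle D^j\xi_F\rangle|&\le C\alpha^j(M_1+n^{-1}),\label{count1}\\
|\langle D^j\xi_F\rangle|&\le C\alpha^j(M_2+M_1n^{-1}+n^{-2})\qquad\text{if }j+r\ge3.\label{count2}
\end{align}
Expand $D^j\xi_F$ by \eqref{D} as a sum over tuples $(B_1,\ldots,B_j)$. Let $\nu$ be the sum over $i$ of the number of outer vertices of $B_i$, so $j\le\nu\le jv_*$. By \eqref{coeff} the tuple has coefficient $O(\alpha^jn^{-\nu})$. Call the sum of the absolute coefficients of a family of tuples its \emph{mass}. The mass of all tuples is $O(\alpha^j)$.

Using $\xi_{f'}^2=q+(1-2\rho)\xi_{f'}$, write $\xi_{B_1}\cdots\xi_{B_j}\xi_F$ as a combination of monomials $\xi_A$. Only boundedly many edges are repeated, so there are boundedly many monomials, with bounded coefficients. Each of them contains every edge that belongs to exactly one of $B_1,\ldots,B_j,F$.

If $r\ge4v_*+4$, at least four outer vertices of $F$ are covered by no $B_i$. Every monomial then covers at least four vertices, and both claims follow because $M_2\le M_1$. We may therefore assume that $r$ is bounded.

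Let $g\le\nu$ be the number of outer vertices covered by $B_1\cup\cdots\cup B_j$ but not by $F$. The tuples with given $\nu$ and $g$ have mass $O(\alpha^jn^{g-\nu})$. Call a tuple \emph{generic} if $g=\nu$, that is, if no two of $B_1,\ldots,B_j,F$ share an outer vertex. Three facts now prove \eqref{count1} and \eqref{count2}.
\begin{enumerate}
\item[(a)] A generic tuple gives a single monomial, covering at least $j+r+1$ vertices. The sets are disjoint because every edge other than $f$ has an outer endpoint. Their union covers $\nu+r$ outer vertices, and if $\nu=j$ then $B_1$ also covers an endpoint of $f$.
\item[(b)] The nongeneric tuples have mass $O(\alpha^j/n)$.
\item[(c)] If $j+r\ge3$, the tuples that give a constant monomial have mass $O(\alpha^j/n^2)$. In such a tuple every edge that occurs, and hence every outer vertex that occurs, belongs to at least two of $B_1,\ldots,B_j,F$. Thus $\nu\ge2g+r$, and the integer $\nu-g$ is at least $(\nu+r)/2\ge3/2$.
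\end{enumerate}

\emph{Solving the equations.} Every nonempty edge set has the form $F\cup\{f\}$. Taking $J=2$ in \eqref{hierarchy} and using \eqref{count1}, we find
\[
M_1\le C\alpha^2\rho(M_1+n^{-1}).
\]
Since $\alpha^2\rho$ is small, the first bound in \eqref{M} follows, and in particular $M_1\le n^{-1}$. If $v(F\cup\{f\})\ge4$, then $r\ge2$. In this case \eqref{count2} applies to all terms of \eqref{hierarchy} with $J=4$, including $\langle D^4\rangle$, for which $j=4$ and $r=0$. Hence
\[
M_2\le C\alpha^4\rho(M_2+n^{-2}).
\]
This proves the second bound in \eqref{M}, and in particular $M_2\le n^{-2}$.

Finally, take $f=12$ and either $F=\{13\}$ or $F=\{13,23\}$. Then $r=1$, so \eqref{count2} applies for $j\ge2$, and \eqref{hierarchy} becomes
\[
m(F\cup\{f\})=q\langle D\xi_F\rangle+O(\alpha^4\rho/n^2).
\]
The constant term of $D\xi_F$ comes only from $B_1=F$ and equals $sc_{F\cup\{f\}}q^{|F|}$. The other nongeneric contributions total $O(\alpha M_1/n)$. A generic monomial covers at least four vertices, except when $F=\{13\}$ and $B_1=\{1i\}$ with $i\ge4$. Consequently
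\begin{align*}
m(\wedge)&=sqc_\wedge\big(q+(n-3)m(\wedge)\big)+O(\alpha^4\rho/n^2),\\
m(\triangle)&=sq^3c_\triangle+O(\alpha^4\rho/n^2).
\end{align*}
Substituting \eqref{coeff} and using $|a|\le1/2$ proves \eqref{three}.
\end{proof}

\begin{theorem}\label{exact}
Let $L_n$, $a$ and $b$ be given by \eqref{L} and \eqref{ab}. For large $n$ and $\alpha$, uniformly for $\beta$ in a compact subset of $\cS$,
\begin{equation}\label{expansion}
\log Z_n=L_n-\frac n2\big(a+\log(1-a)\big)+\frac n{12}b^2+O(\alpha^5w).
\end{equation}
In particular, for every $\beta\in\cS$ and every $\alpha_n\to\infty$,
\[
Z_n=(1+o(1))\,(1-a)^{-n/2}\exp\Big[L_n-\frac{na}2+\frac{nb^2}{12}\Big].
\]
\end{theorem}

\begin{proof}
Suppose first that $\alpha\le\sqrt n$. An edge set with at least two edges is a two-star, a triangle, or covers at least four vertices. By \eqref{coeff}, $\sum_{v(A)\ge4}|c_A|=O(\alpha n^2)$. Lemma \ref{moments} therefore gives
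\begin{align*}
\psi'(s)=\langle R\rangle
&=3\binom n3c_\wedge m(\wedge)+\binom n3c_\triangle m(\triangle)+O(\alpha n^2M_2)\\
&=\frac n2\,\frac{sa^2}{1-sa}+\frac n6sb^2+O(\alpha^5\rho).
\end{align*}
As $\psi(0)=0$, integration yields, for $s\in[0,1]$,
\begin{equation}\label{psi}
\psi(s)=-\frac n2\big(sa+\log(1-sa)\big)+\frac n{12}s^2b^2+O(\alpha^5\rho).
\end{equation}
Now use \eqref{Zpsi} and $\rho=O(w)$.

Suppose next that $\alpha>\sqrt n$. Jensen's inequality gives $\psi(1)\ge0$. By Theorem \ref{leading},
\[
0\le L_n\le\log Z_n=O(n^2w)=O(\alpha^4w).
\]
The two correction terms in \eqref{expansion} are $O(n\alpha^2\rho^2)=O(\alpha^4w)$ as well, so \eqref{expansion} holds in this case too. The last assertion follows from $w\le e^{-2\delta\alpha}$.
\end{proof}

For $\alpha_n=o(n)$, Theorem \ref{edges} says that any fixed collection of edges behaves as in an Erd\H{o}s--R\'enyi graph. The whole graph need not do so. The following theorem measures the difference in terms of
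\[
\sigma_n=\Big(\frac{na^2}2+\frac{nb^2}6\Big)^{1/2}.
\]

\begin{theorem}\label{tv}
Let $\beta\in\cS$ and $\alpha_n\to\infty$, and let $\Phi$ be the standard normal distribution function. Then
\[
\inf_{0\le x\le1}\dTV(\PR^{(n)},\Q_x)=\dTV(\PR^{(n)},\Q_\rho)+o(1)=2\Phi(\sigma_n/2)-1+o(1).
\]
Thus the distance to the nearest Erd\H{o}s--R\'enyi graph tends to zero if and only if $\sigma_n\to0$, and to one if and only if $\sigma_n\to\infty$.
\end{theorem}

\begin{proof}
We begin with a standard fact about Hellinger transforms. Let $P_n,Q_n$ be strictly positive probability measures on finite sets, and let $v\in[0,\infty]$. If
\begin{equation}\label{hellinger}
\log\sum P_n^sQ_n^{1-s}\to-\tfrac12s(1-s)v^2\qquad\text{for all }s\in(0,1),
\end{equation}
then $\dTV(P_n,Q_n)\to2\Phi(v/2)-1$. To see this, put $V=\log(P_n/Q_n)$, so that
\[
1-\dTV(P_n,Q_n)=\sum\sqrt{P_nQ_n}\,e^{-|V|/2}.
\]
For $v=\infty$ this tends to zero. For $v<\infty$, consider the probability measure proportional to $\sqrt{P_nQ_n}$. Under it, \eqref{hellinger} says that the moment generating function of $V$ converges on $(-\frac12,\frac12)$ to that of a centered normal variable of variance $v^2$. The last display therefore tends to $e^{-v^2/8}\cdot2e^{v^2/8}\Phi(-v/2)$, as required.

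It suffices to prove the theorem along subsequences on which $\sigma_n\to\sigma\in[0,\infty]$ and either $\alpha_n>\sqrt n$ throughout or $\alpha_n\le\sqrt n$ throughout. In the first case $\sigma=0$, and both $\PR$ and $\Q_\rho$ give the empty graph probability $1-o(1)$. Assume the second case. Since $a\to0$, \eqref{psi} gives
\[
\psi(s)=(1+o(1))s^2\sigma_n^2/2+o(1).
\]
As $\log\sum\PR^s\Q_\rho^{1-s}=\psi(s)-s\psi(1)$, we conclude that $\dTV(\PR,\Q_\rho)\to2\Phi(\sigma/2)-1$.

It remains to show that no other edge density does better. We may assume $\sigma>0$. Then $n\rho\to\infty$, since $\sigma_n^2\le Cn\alpha^2\rho^2=o(n\rho)$. Put
\[
Y=\frac{|G|-N\rho}{\sqrt{Nq}},\qquad\psi(s,z)=\log\E_\rho e^{sR+zY}.
\]
We claim that, uniformly for $s\in[0,1]$ and bounded $z$,
\begin{equation}\label{joint}
\psi(s,z)=\psi(s)+z^2/2+o(1).
\end{equation}
The measure proportional to $e^{sR+zY}\Q_\rho$ is obtained from $\PR_s$ by adding $z/(2\alpha\sqrt{Nq})=o(1)$ to the first coordinate of its direction. The new directions remain in a compact subset of $\cS$. By Lemma \ref{meanfield}, the maximizer $\tilde\rho$ for the new model is at most $e^{-c\alpha}$ and satisfies
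\[
\log\frac{\tilde\rho}{1-\tilde\rho}-\log\frac\rho{1-\rho}
=s\alpha\big(u'(\tilde\rho)-u'(\rho)\big)+\frac z{\sqrt{Nq}}.
\]
The right side tends to zero, so $\tilde\rho\sim\rho$. The mean value theorem and $\alpha q\to0$ then give $\tilde\rho-\rho=(z+o(1))\sqrt{q/N}$. Apply the first bound in \eqref{M} to the new model, with its own interpolation parameter equal to one. Its edge probability is $\tilde\rho+O(\alpha^2\rho/n)$, and therefore
\[
\partial_z\psi(s,z)=\sqrt{N/q}\,\big(\tilde\rho-\rho+O(\alpha^2\rho/n)\big)=z+o(1).
\]
Integration proves \eqref{joint}.

Let $x_n\in(0,1)$ be any sequence; the endpoints may be omitted by continuity. The law $\Q_{x_n}$ is proportional to $e^{z_nY}\Q_\rho$ for some $z_n$, and we may assume that $z_n\to z\in[-\infty,\infty]$. If $z$ is finite, \eqref{joint} gives
\begin{align*}
\log\sum\PR^s\Q_{x_n}^{1-s}&=\psi(s,(1-s)z_n)-s\psi(1)-(1-s)\psi(0,z_n)\\
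&\to-\tfrac12s(1-s)(\sigma^2+z^2).
\end{align*}
The distance then tends to $2\Phi(\sqrt{\sigma^2+z^2}/2)-1\ge2\Phi(\sigma/2)-1$.

Suppose that $z$ is infinite. By \eqref{joint}, $Y$ is asymptotically standard normal under $\PR$. Under the tilt of $\Q_\rho$ by $e^{z'Y}$, with $z'$ fixed, it is asymptotically normal with mean $z'$ and variance one. The law of $Y$ increases stochastically with the tilt, so $|Y|\to\infty$ in probability under $\Q_{x_n}$. Hence $\dTV(\PR,\Q_{x_n})\to1$.
\end{proof}

\begin{remark}
Let $k=2$, $\beta_2\ne0$, $\beta_1+\max\{\beta_2,0\}<0$ and $\alpha_n\to\infty$. If $H_2$ is a $p$-star with $p\ge2$, then \eqref{ab} gives
\[
\sigma_n^2\sim\tfrac12p^2(p-1)^2\beta_2^2\,n\alpha_n^2w^{2p-2}.
\]
If $H_2$ is a triangle, then $\sigma_n^2\sim6\beta_2^2\,n\alpha_n^2w^3$. In the triangle case, when
\[
6|\beta_1|\alpha_n=\log n+2\log\log n+z
\]
with $z$ fixed, the distance to the nearest Erd\H{o}s--R\'enyi graph tends to
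\[
2\Phi\Big(\frac{|\beta_2|\,e^{-z/2}}{2\sqrt6\,|\beta_1|}\Big)-1.
\]
The transition from distance one to distance zero thus takes place in a window of bounded width in $\alpha_n$.
\end{remark}

\section{Directed Graphs}
\label{directed}

In the directed model of \cite{YZ}, a graph is a matrix $(X_{ij})_{1\le i,j\le n}$ with entries in $\{0,1\}$, loops being allowed. The $p$th statistic in \eqref{model} is replaced by the outward $p$-star density $n^{-p-1}\sum_id_i^p$, where $d_i=\sum_jX_{ij}$. The scaling is again \eqref{scaling}. Define
\[
\gamma(x)=\sum_{p=1}^k\beta_px^{p-1},\qquad\omega_j=\exp[\alpha j\gamma(j/n)].
\]
A graph has weight $\prod_i\omega_{d_i}$, so the rows are independent and it suffices to study one of them.

For negative parameters, Yin and Zhu found the edge probability when $ne^{\alpha_n\beta_1}$ has a finite limit and $\alpha_n=o(n)$, and also when $\liminf\alpha_n/n>\log2/|\beta_1|$. The argument of Theorem \ref{edges} covers all rates and allows mixed signs.

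\begin{theorem}\label{dir}
Suppose that $\max_{[0,1]}\gamma<0$ and $\alpha_n\to\infty$. Then, for each fixed $r\ge1$,
\[
\lim_{n\to\infty}\frac{\PR^{(n)}(X_{11}=\cdots=X_{1r}=1)}{\omega_r}=1,
\qquad
\lim_{n\to\infty}\frac{\log Z_n}{n^2\omega_1}=1.
\]
\end{theorem}

\begin{proof}
Choose $\delta>0$ with $\gamma\le-\delta$ on $[0,1]$. Put $\varphi(x)=x\gamma(x)$, so that $\omega_j=e^{\alpha n\varphi(j/n)}$. Since $\varphi(0)=0$ and $\varphi''$ is bounded, there is a constant $K$, depending on $r$, with
\[
\Big|\log\frac{\omega_{j+r}}{\omega_j\omega_r}\Big|\le\frac{K\alpha j}n,\qquad0\le j\le n-r.
\]
Inserting the $r$ prescribed edges into a row that contains none of them gives
\begin{equation}\label{sandwich}
1-(r+K\alpha)\frac{\E d_1}n\le\frac{\PR(X_{11}=\cdots=X_{1r}=1)}{\omega_r}\le\E e^{K\alpha d_1/n}.
\end{equation}
Choose $\epsilon>0$ with $\varphi'\le-\delta/2$ on $[0,\epsilon]$. Deleting edges as in \eqref{domination}, we see that the probability that $d_1\le\epsilon n$ and that $j$ given entries of the first row equal one is at most $e^{-\delta\alpha j/2}$. Also $\PR(d_1>\epsilon n)\le2^ne^{-\delta\epsilon\alpha n}$. Expanding the exponential as a product over the row, we obtain
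\[
1\le\E e^{K\alpha d_1/n}\le\big(1+e^{-\delta\alpha/2}(e^{K\alpha/n}-1)\big)^n+2^ne^{K\alpha-\delta\epsilon\alpha n}.
\]
The right side tends to one as $\min\{n,\alpha\}\to\infty$. This also implies $\alpha\E d_1/n\to0$, so both bounds in \eqref{sandwich} tend to one.

The convergence is uniform over bounded sets of directions with $\gamma\le-\delta$. Multiplying $\beta_2,\ldots,\beta_k$ by a common factor in $[0,1]$ preserves this inequality, because $\beta_1=\gamma(0)\le-\delta$. As in the proof of Theorem \ref{leading}, the model with an extra factor $e^{-z}$ per edge therefore has expected edge count $(1+o(1))n^2\omega_1e^{-z}$, uniformly in $z\ge0$. Integrating over $z$ gives the second limit.
\end{proof}

In this model the boundary directions can also be decided. The next theorem shows that, for $\beta_1<0$, the hypothesis on $\gamma$ in Theorem \ref{dir} is necessary for its conclusion to hold at every rate.

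\begin{theorem}\label{dirsharp}
Suppose that $\beta_1<0$ and $\max_{[0,1]}\gamma\ge0$. If $\alpha_n/\log n\to\infty$ and $\alpha_n/n\to0$, then $\omega_1\to0$ but
\[
\liminf_{n\to\infty}\PR^{(n)}(X_{11}=1)>0.
\]
\end{theorem}

\begin{proof}
Choose $\epsilon>0$ with $\gamma\le\beta_1/2$ on $[0,\epsilon]$, and $x_0\in(\epsilon,1]$ with $\gamma(x_0)\ge0$. Then $\omega_1\to0$, and the rows with at most $\epsilon n$ edges have total weight at most $(1+e^{\alpha\beta_1/2})^n=1+o(1)$. If $x_0=1$, the full row has weight at least one. If $x_0<1$, the rows with $\lceil x_0n\rceil$ edges have total weight at least $e^{cn-C\alpha}$, which exceeds one for large $n$. In either case $\PR(d_1>\epsilon n)\ge\frac12-o(1)$. By symmetry, $\PR(X_{11}=1)=\E d_1/n\ge\epsilon/2-o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BBS} S. Bhamidi, G. Bresler and A. Sly. Mixing time of exponential random graphs. \emph{Ann. Appl. Probab.} 21 (2011), 2146--2170.

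\bibitem{BN} G. Bresler and D. Nagaraj. Optimal single sample tests for structured versus unstructured network data. \emph{Conference on Learning Theory} (2018), 1657--1690.

\bibitem{CDe} S. Chatterjee and A. Dembo. Nonlinear large deviations. \emph{Adv. Math.} 299 (2016), 396--450.

\bibitem{CD} S. Chatterjee and P. Diaconis. Estimating and understanding exponential random graph models. \emph{Ann. Statist.} 41 (2013), 2428--2461.

\bibitem{CoD} N. A. Cook and A. Dembo. Typical structure of sparse exponential random graph models. \emph{Ann. Appl. Probab.} 34 (2024), 2885--2939.

\bibitem{DF} W.-Y. Ding and X. Fang. Second-order approximation of exponential random graph models. arXiv:2401.01467.

\bibitem{EG} R. Eldan and R. Gross. Exponential random graphs behave like mixtures of stochastic block models. arXiv:1707.01227.

\bibitem{JPPS} M. Jenssen, W. Perkins, A. Potukuchi and M. Simkin. Non-existence probabilities and lower tails in the critical regime via Belief Propagation. arXiv:2604.04652.

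\bibitem{J} J. Jonasson. The random triangle model. \emph{J. Appl. Probab.} 36 (1999), 852--867.

\bibitem{KP} M. Kwan and H. T. Pham. Nonlinear lower-tail large deviations at criticality. arXiv:2610.10233.

\bibitem{LLL1} H.-L. Liu, S.-H. Liu and D. Lu. Fluctuations of subgraph counts in exponential random graphs. arXiv:2610.28078.

\bibitem{LLL2} H.-L. Liu, S.-H. Liu and D. Lu. Large deviations and fluctuations in the sparse edge--two-star--triangle exponential random graph model. arXiv:2612.21916.

\bibitem{MX} S. Mukherjee and Y. Xu. Statistics of the two star ERGM. \emph{Bernoulli} 29 (2023), 24--51.

\bibitem{PN} J. Park and M. E. J. Newman. Solution of the 2-star model of a network. arXiv:cond-mat/0405457.

\bibitem{RR} G. Reinert and N. Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. \emph{Ann. Appl. Probab.} 29 (2019), 3201--3229.

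\bibitem{R} D. Ruelle. \emph{Statistical Mechanics: Rigorous Results}. Benjamin, New York, 1969.

\bibitem{W} V. Winstein. Concentration via metastable mixing, with applications to the supercritical exponential random graph model. arXiv:2503.07571.

\bibitem{Y} M. Yin. A detailed investigation into near degenerate exponential random graphs. arXiv:1512.06563.

\bibitem{YRF} M. Yin, A. Rinaldo and S. Fadnavis. Asymptotic quantization of exponential random graphs. arXiv:1311.1738.

\bibitem{YZ} M. Yin and L. Zhu. Asymptotics for sparse exponential random graph models. \emph{Braz. J. Probab. Stat.} 31 (2017), 394--412. arXiv:1411.4722.

\end{thebibliography}

\end{document}
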